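# A Margin-Free Approach to Counterfactually Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactually fair reinforcement learning (RL) asks that a person's treatment not depend on their sensitive attribute. Zhang et al. (2026) learn such policies by sequential quantile mapping. Their suboptimality bound is at best linear in the estimation error $\eta$, and their unfairness bound assumes a margin condition along the learned policy. We prove that, if one state coordinate has a bounded conditional density, almost every Lipschitz reward satisfies a margin condition with exponent one, up to logarithms. The condition holds simultaneously for all policies, times and histories. For contracting dynamics, a deterministic greedy policy then has suboptimality $\tilde O(\eta^2)$ and unfairness $\tilde O(\eta)$, uniformly in time and conditionally on the individual's past. For expanding dynamics we also obtain the optimal suboptimality exponent. Lower bounds on an open set of rewards match these rates up to logarithms. Bellman completeness, feature coverage, reward monotonicity and sample splitting are not needed.

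## 1 Introduction

An RL agent that allocates care can treat otherwise identical people differently because of a sensitive attribute. Hiding the attribute does not prevent this, since it also shapes the observed states. Counterfactual fairness (CF) [2, 3] requires that each decision be unaffected by an intervention on the attribute.

Consider the PowerED study [4], where an agent decided each week which patients would speak with a counselor. The CFSMDM method of Zhang et al. [1] reconstructs the pain scores that a patient would have reported in every group, and acts on the resulting vector. The reconstruction error depends on the patient's actual group. It can change the decision only when two treatments are almost equally good, so the method's performance depends on how often near-ties occur.

Theorem 3 of [1] bounds the suboptimality gap as though a near-tie occurred at every step. Theorem 4 of [1] bounds unfairness by assuming that near-ties are rare. This paper proves that they are rare for almost every reward, and uses this to improve both theorems.

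**Related work.** Wang et al. [2] introduced the framework under additive noise, and [1] extended it to monotone noise. Both give first-order gap bounds and assume a margin for fairness. Optimal rates are known for related problems in regression [5] and bandits [6], where no counterfactual state is propagated through time.

That a margin yields fast rates is well known [7–10], and Theorems 2 and 3 below use that argument. Closest to our work, Hu et al. [9] suggest heuristically that exponent one is generic for continuous states. They prove it when occupancy measures have bounded densities and the Q function is linear or obeys a lower bound on directional derivatives. Those hypotheses are unavailable here. Given the past, the vector of counterfactual states lies on a lower-dimensional surface that moves with the history.

Random perturbations have been used to create action gaps in tabular MDPs [11] and to analyze greedy bandit algorithms [12]. Our main proof adapts the local nondeterminism method [14]; Galeati and Gubinelli [15] use that method to establish prevalent properties of paths. Theorem 4 follows the idea of deriving generic quadratic growth from almost-everywhere second differentiability [16]. The exponent $\beta$ below is the known Hölder exponent of value functions [17].

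**Contributions.** First, we prove a uniform margin theorem for almost every reward. Second, we derive improved gap and unfairness bounds without the fitted Q iteration (FQI) assumptions of [1]. Third, we show that the resulting exponents are optimal.

The table takes all one-step estimation errors to be of order $\eta$ and omits logarithms. Here $\gamma$ is the discount factor, $L$ is the Lipschitz constant of the dynamics, and $\beta=\log(1/\gamma)/\log L$.

| | Zhang et al. [1] | Here, every reward | Here, almost every reward (optimal) |
|---|---|---|---|
| Gap, $L\le1$ | $\eta$ | $\eta$ | $\eta^2$ |
| Gap, $L>1$ | $\eta^{\beta/(1+\beta)}$ | $\eta^{\min(1,\beta)}$ | $\eta^{\min(2,\beta)}$ |
| Unfairness, $L<1$ | $\eta^\alpha$, assuming margin exponent $\alpha$ | $\eta^\alpha$, assuming margin exponent $\alpha$ | $\eta$, given any history |

## 2 Preliminaries

### 2.1 Data Generating Process and Notation

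The attribute $Z\in\{1,\dots,K\}$ has probabilities $p_z>0$. We take the bounded state space to be $[0,1]^M$. The action set $\mathcal A$ is finite with at least two elements, and $\gamma\in(0,1)$. Vectors carry the max norm.

**Assumption 1 (Monotone mechanisms).** For $i=1,\dots,M$,
$$S_0^{(i)}=q_0^{(i)}(U_0^{(i)},Z),\qquad S_t^{(i)}=q^{(i)}(U_t^{(i)},Z,S_{t-1},A_{t-1}),$$
where $q_0^{(i)}$ and $q^{(i)}$ are strictly increasing in their first argument. Each rank vector $U_t\in[0,1]^M$ has uniform marginals and is independent of $Z$ and of earlier ranks and actions. The vectors $U_1,U_2,\dots$ are identically distributed, and $U$ denotes a copy of them.

**Assumption 2 (Lipschitz continuity).** The functions $q_0^{(i)}$ and $q^{(i)}$ are $H$-Lipschitz in the rank, and $q^{(i)}$ is $L$-Lipschitz in the state. The mean reward $r(z,s,a)$ is $\Lambda$-Lipschitz in $s$.

These correspond to Assumptions 1, A1 and A3 of [1], with each continuous noise variable replaced by its rank. We set $\beta=\infty$ when $L\le1$. Theorem 1 uses one further condition.

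**Assumption 3 (One bounded density).** In group 1, the density of $S_0^{(1)}$ and the conditional densities of $S_t^{(1)}$ given $(S_{t-1},A_{t-1})$ are at most $B$.

### 2.2 Counterfactual Fairness in RL

Let $S_t^z$ be the state obtained by setting $Z=z$ while holding the ranks and past actions fixed. The augmented state $X_t=(S_t^z)_z\in[0,1]^{KM}$ satisfies
$$X_{t+1}=G(X_t,A_t,U_{t+1}),$$
where $G$ is assembled from the $q^{(i)}$ and is $L$-Lipschitz in its first argument. The augmented reward is $\bar r(x,a)=\sum_zp_zr(z,x^z,a)$. Policies based on $X$ are counterfactually fair [2, Theorem 1], and the best such policy is the benchmark in [1].

Let $Q_r$ and $V_r$ be the optimal value functions of this MDP, and put $J(r)=\mathbb EV_r(X_0)$. Let $\omega$ be the modulus of continuity of $Q_r$ in $x$. The action gap $\Delta_r(x)$ is the largest entry of $Q_r(x,\cdot)$ minus the second largest. It is zero at ties, which matter for fairness because different groups may break them differently.

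### 2.3 Almost Every Reward

A Borel subset $E$ of a Banach space is *prevalent* if some random element $w$ with compactly supported law satisfies $\mathbb P(r+w\in E)=1$ for every $r$ [13]. Prevalent sets are dense and are closed under countable intersections. In finite dimensions they are exactly the Borel sets of full Lebesgue measure. "Almost every reward" refers to a prevalent set of rewards, with the dynamics held fixed.

## 3 Sequential Distribution Mapping with Rank Replay

**Preprocessing.** We keep the preprocessing of [1]. Let $F$ be the conditional distribution function corresponding to $q$, and let $\hat q$ and $\hat F$ be $[0,1]$-valued estimates. Define
$$\varepsilon=\max\big(\|\hat q-q\|_\infty+H\|\hat F-F\|_\infty\big),\qquad \varepsilon_t=\min\Big\{1,\ \varepsilon\sum_{k=0}^tL^k\Big\},$$
where the maximum runs over coordinates and over the initial and transition models.

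For an individual in group $z$, ranks are estimated by applying $\hat F$ to the observed states. The other groups' states are then updated recursively through $\hat q$. Together with the observed state, this gives an estimate $\hat X_t^z$ of $X_t$.

Given any estimate $\hat Q$ of $Q_r$, put $\xi=\|\hat Q-Q_r\|_\infty$ and
$$A_t^z=\arg\max_a\hat Q(\hat X_t^z,a),$$
with ties broken in a fixed order. Write $\mathbb P^z$ for the law when these actions are executed, with the training data held fixed. The suboptimality gap of [1] is
$$SG^z=J(r)-\mathbb E^z\sum_{t\ge0}\gamma^t\bar r(X_t,A_t^z).$$

Let $\mathcal E_t$ be the event that $A_t^1,\dots,A_t^K$, computed from the same ranks and past actions, are not all equal. The pairwise unfairness in [1, Theorem 4] is at most $\sqrt2\,\mathbb P^z(\mathcal E_t)$, averaged over the training data.

**Estimation of the Q function.** One choice of $\hat Q$ is the FQI estimate of [1]. To dispense with completeness and feature coverage, we replay the estimated ranks at every augmented state, as in empirical dynamic programming [18] and counterfactual policy search [19].

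Let $\hat U_1,\dots,\hat U_n$ be the estimated ranks of the $n$ transitions in a sample of independent trajectories of fixed length. Let $\hat G$ be $G$ with $\hat q$ in place of $q$. Let $\hat r$ estimate $\bar r$ with uniform error $\varepsilon_R$. The *rank replay* estimate is the bounded solution of
$$\hat Q(x,a)=\hat r(x,a)+\frac\gamma n\sum_{j=1}^n\max_{a'}\hat Q\big(\hat G(x,a,\hat U_j),a'\big).\tag{1}$$

**Lemma 1 (Accuracy of rank replay).** *Under Assumptions 1 and 2, for $n\ge2$ and with probability at least $1-n^{-2}$,*
$$\xi\le\frac{\varepsilon_R+\omega(\varepsilon)}{1-\gamma}+C\sqrt{\frac{\log n}n}.$$
*The constant $C$ does not depend on the trajectory length, and all estimates may use the same data.*

We set $\eta=\varepsilon+\varepsilon_R+\sqrt{\log n/n}$. If $\hat r$ is formed by integrating the reward quantile estimate of [1], then $\varepsilon+\varepsilon_R$ is at most the error $\delta_{T,n}$ used there.

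## 4 Theoretical Analysis

Let $\varphi(h)=h\log^5(e+1/h)$. Let $\mathcal M$ consist of the law of $X_0$ and the laws of $G(x,a,U)$ for all $(x,a)$. Define the margin constant
$$C_r=\sup_{\mu\in\mathcal M}\ \sup_{h>0}\ \frac{\mu\{\Delta_r\le h\}}{\varphi(h)}\in[0,\infty].$$
It depends only on the true environment.

**Theorem 1 (Uniform margin for almost every reward).** *Fix dynamics satisfying Assumptions 1–3. Then $C_r<\infty$ for almost every Lipschitz reward, and for almost every $C^1$ reward.*

*More precisely, for each $\sigma\in(0,1]$ there is a random $C^1$ reward $w$, with supremum norm and Lipschitz constant at most $4\sigma$, such that every Lipschitz reward $r$ satisfies*
$$\mathbb P\big(C_{r+w}\le C(\sigma^{-1}+\delta^{-1})\big)\ge1-\delta\qquad\text{for all }\delta\in(0,1).$$
*Here $C$ depends only on $\gamma,K,M,L,\Lambda,B,p_1$ and $|\mathcal A|$.*

The perturbation is only a proof device, and the learner adds no noise. In the next two theorems, $\hat Q$ is arbitrary and the $h_t$ are any positive numbers satisfying
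$$h_t\ge2\xi+2\omega(\varepsilon_t).\tag{2}$$

**Theorem 2 (Suboptimality gap bound).** *Under Assumptions 1 and 2, for every $z$,*
$$SG^z\le\sum_{t\ge0}\gamma^th_t\,\mathbb P^z\big(\Delta_r(X_t)\le h_t\big)\le\sum_{t\ge0}\gamma^th_t\min\{1,C_r\varphi(h_t)\}.$$

**Theorem 3 (Counterfactual unfairness bound).** *Suppose Assumptions 1 and 2 hold, and let past actions be generated by any non-anticipating rule. Let $\mathcal H_{t-1}$ record the ranks and actions before time $t$. Then $\mathcal E_t\subseteq\{\Delta_r(X_t)\le h_t\}$, and*
$$\mathbb P(\mathcal E_t\mid\mathcal H_{t-1})\le C_r\varphi(h_t).$$
*Moreover, with probability at least $1-\delta$ over the individual, simultaneously for all $T$,*
$$\sum_{t<T}\mathbf 1_{\mathcal E_t}\le2C_r\sum_{t<T}\varphi(h_t)+\log(1/\delta).$$

Below, $\tilde O$ hides powers of $\log(1/\eta)$ and constants depending on the environment.

**Corollary 1 (Rates).** *Suppose Assumptions 1 and 2 hold and rank replay is used. On the event of Lemma 1, whenever $\eta\le1/2$, every reward satisfies $SG^z=\tilde O(\eta^{\min(1,\beta)})$. If Assumption 3 also holds, then almost every reward satisfies*
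$$SG^z=\tilde O\big(\eta^{\min(2,\beta)}\big),$$
*and, when $L<1$,*
$$\sup_{t\ge0}\mathbb P(\mathcal E_t\mid\mathcal H_{t-1})=\tilde O(\eta).$$

In the last case, Theorem 3 also shows that almost every individual receives unfair decisions at a long-run frequency of $\tilde O(\eta)$. A bound in expectation alone would allow a small subpopulation to be treated unfairly at every step.

The next result covers smooth parametric rewards and does not need Assumption 3. Its unfairness bound is not uniform in time.

**Theorem 4 (Finite-dimensional reward models).** *Under Assumptions 1 and 2, there is an integer $d_0$, depending only on the dynamics and $\gamma$, with the following property. Let $\mathcal V$ be a finite-dimensional space of Lipschitz rewards that contains $\mathbf 1\{z=1,a=a_0\}(s^{(1)})^j$ for all $a_0\in\mathcal A$ and $0\le j\le d_0$. For every Lipschitz $r_0$ and Lebesgue-almost every $r\in r_0+\mathcal V$, there is $C_r'<\infty$ such that*
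$$SG^z\le\frac{C_r'h_N^2}{1-\gamma}+\sum_{t>N}\gamma^th_t,\qquad\mathbb P^z(\mathcal E_N)\le C_r'\gamma^{-N}h_N$$
*for all $N\ge0$ and all nondecreasing $(h_t)$ satisfying (2). If $\gamma L<1$ and rank replay is used, then on the event of Lemma 1,*
$$SG^z=O\Big(\inf_N\Big[\eta\sum_{k\le N}L^k+\gamma^N\Big]^2\Big).$$

The bracket has the order of the bound in [1, Theorem 3], so that rate is squared.

For the lower bound, fix $\gamma$ and $L>0$. Take $K=2$, $p_1=p_2=1/2$, $M=1$ and $\mathcal A=\{0,1\}$. Let $S_0^2$ have density $1+\vartheta(2s-1)$ on $[0,1]$, where $|\vartheta|<1/2$, and set
$$S_t^1=U_t\quad(t\ge0),\qquad S_t^2=\tfrac14\operatorname{dist}(4LS_{t-1}^2,2\mathbb Z)+\tfrac34U_t\quad(t\ge1).\tag{3}$$
These dynamics satisfy Assumptions 1–3. Write $b_z(s)=r(z,s,1)-r(z,s,0)$. Let $\mathcal O$ be the open set of rewards for which both functions $b_z(s)-(s-\frac12)$ have supremum norm and Lipschitz constant below $1/10$.

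A learner knows everything except $\vartheta$. It observes $n$ trajectories with uniformly random actions and noiseless rewards. It returns a policy for each group, possibly randomized and history-dependent. If $\pi^z(s)$ is its probability of action 1 at time 0, its time-0 unfairness is $\mathcal U=\mathbb E|\pi^1(S_0^1)-\pi^2(S_0^2)|$.

**Theorem 5 (Lower bounds).** *There is $c=c(\gamma,L)>0$ such that, for every $r\in\mathcal O$, every learner and Lebesgue-almost every $\vartheta$,*
$$\limsup_{n\to\infty}\mathbb P_\vartheta\big(SG^1\ge c\,n^{-\min(2,\beta)/2}\big)\ge\tfrac14,$$
$$\limsup_{n\to\infty}\mathbb P_\vartheta\big(SG^2\ge c\ \text{ or }\ \mathcal U\ge c\,n^{-1/2}\big)\ge\tfrac14.$$

In this family, estimating $\vartheta$ from the sample mean of $S_0^2$ gives $\eta=O(\sqrt{\log n/n})$ with high probability. The two almost-everywhere exponents in Corollary 1 are therefore optimal.

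## 5 Conclusion

For almost every reward, sequential distribution mapping needs no margin assumption. Under contracting dynamics, one deterministic policy attains the optimal exponents for both value and fairness.

**Limitations.** The faster rates have instance-dependent constants and can fail on exceptional rewards. Appendix A shows that no instance-uniform version is possible. Theorem 1 uses a density bound that [1] does not assume. For $L\ge1$ the unfairness bound grows with $t$, as it does in [1]. Solving (1) on a grid takes time exponential in $KM$, and we report no experiments.

**Directions for future research.** The power of the logarithm in Theorem 1 is not optimized. It would also be useful to replace uniform estimation errors by errors averaged over the data distribution.

## References

1. J. Zhang, J. Wang, J. D. Piette, D. Zeng, C. Shi, Z. Wu. A distribution mapping approach to counterfactually fair reinforcement learning. arXiv:2608.08743, 2026.
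2. J. Wang, C. Shi, J. D. Piette, J. R. Loftus, D. Zeng, Z. Wu. Counterfactually fair reinforcement learning via sequential data preprocessing. arXiv:2501.06366, 2025.
3. M. Kusner, J. Loftus, C. Russell, R. Silva. Counterfactual fairness. NeurIPS, 2017.
4. J. D. Piette et al. An automatically adaptive digital health intervention to decrease opioid-related risk while conserving counselor time. *J. Med. Internet Res.*, 2023.
5. M. Generali Lince, S. Gaucher, J.-J. Vie, P. Loiseau. Counterfactually fair regression via optimal transport. arXiv:2605.28251, 2026.
6. J. Huh, S. Bae, D. Lee. Minimax optimal regret for causal logistic bandits with counterfactual fairness. arXiv:2610.01377, 2026.
7. J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
8. A. Farahmand. Action-gap phenomenon in reinforcement learning. NeurIPS, 2011.
9. Y. Hu, N. Kallus, M. Uehara. Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479, 2021.
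10. S. Wang, J. Blanchet, P. Glynn. Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361, 2026.
11. G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Oper. Res.*, 2024.
12. S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
13. B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS*, 1992.
14. S. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 1973.
15. L. Galeati, M. Gubinelli. Prevalence of ρ-irregularity and related properties. arXiv:2004.00872, 2020.
16. D. Drusvyatskiy, A. Lewis. Generic nondegeneracy in convex optimization. *Proc. AMS*, 2011.
17. H. Harder, S. Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.
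18. W. Haskell, R. Jain, D. Kalathil. Empirical dynamic programming. *Math. Oper. Res.*, 2016.
19. L. Buesing et al. Woulda, coulda, shoulda: counterfactually-guided policy search. ICLR, 2019.
20. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

## Appendix A. Detailed Discussion of the Bounds

**No quadratic bound is uniform over instances.** In (3), take $b_1(s)=-s$ and $b_2(s)=s$. The advantage of action 1 at time 0 is $\frac12\vartheta S_0^2(1-S_0^2)$. The parameters $\vartheta=\pm\frac12n^{-1/2}$ therefore call for opposite actions, and the two gaps of any group-1 policy sum to at least $cn^{-1/2}$. Their data distributions are within total variation $1/2$, as shown in Section B.5. Every learner thus incurs a first-order gap at one of them with probability at least $1/4$.

**Smooth perturbations cannot give Theorem 1.** In (3), take $L=1/4$, $b_1(u)=-3u-\frac12-(u-\frac12)^2$ and $b_2(y)=4y$. Given $S_{t-1}^2=s$ and $U_t=u$, twice the advantage of action 1 is $s-\frac12-(u-\frac12)^2$.

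For any nearby reward, the maximum of the advantage over $u$ is continuous in $s$ and changes sign. At some $s$ this maximum is zero and is attained at an interior point. If the reward is $C^2$, the conditional probability of $\{\Delta_r\le h\}$ there is at least $c\sqrt h$ for small $h$. If the reward is $C^1$, that probability is not $O(h)$. So Theorem 1 fails on an open set of $C^2$ rewards, and in $C^1$ the function $\varphi(h)$ cannot be replaced by $h$.

## Appendix B. Proofs of Theorems

Throughout, $\ell$ is the least positive integer with $\gamma L^{1/\ell}<1$.

### B.1 Uniform Bounds on the Estimation Errors

**Lemma A1.** *Under Assumptions 1 and 2, $\|\hat X_t^z-X_t\|\le\varepsilon_t$ for all $t$, $z$ and action histories. Also,*
$$\omega(y)\le\Lambda\sum_{k\ge0}\gamma^k\min\{1,L^ky\}\le\frac{\Lambda y^{1/\ell}}{1-\gamma L^{1/\ell}}.\tag{4}$$

*Proof.* The first claim is [1, Lemma A1]. The initial error is at most $\varepsilon$. Each update multiplies the previous error by at most $L$ and adds at most $\varepsilon$, and the state space has diameter one.

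For (4), if $f$ has modulus $\omega_f$, then its Bellman update has modulus at most $\Lambda\min\{1,y\}+\gamma\omega_f(Ly)$. Iterate from $f=0$, and then use $\min\{1,y\}\le y^{1/\ell}$. ∎

*Proof of Lemma 1.* The true ranks $U_j$ of the training transitions are i.i.d. copies of $U$. For all $x,a,j$ we have $\|\hat G(x,a,\hat U_j)-G(x,a,U_j)\|\le\varepsilon$. The operator in (1) is a $\gamma$-contraction, and applying it to $Q_r$ gives
$$(1-\gamma)\xi\le\varepsilon_R+\omega(\varepsilon)+\sup_{x,a}\Big|\frac1n\sum_jV_r(G(x,a,U_j))-\mathbb EV_r(G(x,a,U))\Big|.$$
The supremum involves no estimated function. Apply Hoeffding's inequality and a union bound over the actions and a grid of $n^{\ell KM}$ points with mesh $n^{-\ell}$. With probability at least $1-n^{-2}$, the maximum over the grid is $O(\sqrt{\log n/n})$. By (4), moving to the nearest grid point costs $O(1/n)$. ∎

### B.2 Proof of Theorem 1

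A reward perturbation affects $Q_r$ directly, and also through the optimal continuation. The perturbation below has a triangular direct effect at any $m$ ordered points. Its components have small integrals, which keeps the continuation effect smaller than the direct one.

**Step 1: The perturbation.** For $N\ge1$, set
$$m_N=(2\ell KM+1)N,\qquad\lambda_N=\frac{24Bm_N}{1-\gamma}.$$
Since $B\ge1$, we have $\lambda_N\ge N+1$. For a dyadic interval $I\subseteq[-1,1]$, let $T_I$ be the tent function of height one supported on $I$. Define
$$g_{N,I}(y)=\int_{-1}^ye^{-\lambda_N(y-y')}T_I(y')\,dy'.$$
With independent coefficients $\zeta_{N,I,a}$ uniform on $[-1,1]$, put
$$w(z,s,a)=\mathbf 1\{z=1\}\,\sigma\sum_{N\ge1}N^{-3}\sum_{k=1}^N\ \sum_{|I|=2^{-k}}\zeta_{N,I,a}\,g_{N,I}(s^{(1)}).$$

For fixed $N,k,a$, the innermost sum $g$ satisfies $g'=\sum_I\zeta_{N,I,a}T_I-\lambda_Ng$. Hence $|g|\le1/\lambda_N$ and $|g'|\le2$. The series therefore converges in $C^1$, uniformly in the coefficients, and both $w$ and its derivative are bounded by $2\sigma\sum_NN^{-2}<4\sigma$. Its law has compact support, because $w$ is a continuous function on a compact product of intervals.

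**Step 2: The continuation effect.** Let $Y(x)$ be the first coordinate of group 1 in $x$. Suppose the augmented reward of one action $a$ changes by $\psi(Y(x))$. By Assumption 3, $\mathbb E|\psi(Y(X_t))|\le B\int_0^1|\psi|$ for every $t\ge1$, policy and starting pair. Every optimal continuation value therefore changes by at most $\gamma B\int_0^1|\psi|/(1-\gamma)$.

For $a'\ne a$, the difference $Q(x,a)-Q(x,a')$ consequently changes by
$$\psi(Y(x))+\rho(x),\qquad|\rho(x)|\le\frac{2B}{1-\gamma}\int_0^1|\psi|.\tag{5}$$

**Step 3: Simultaneous near-ties.** Fix $N$ and $a\ne a'$, and write
$$m=m_N,\quad\lambda=\lambda_N,\quad h=2^{-N},\quad\kappa=\frac{192N^3h}{p_1\sigma},\quad D=Q_{r+w}(\cdot,a)-Q_{r+w}(\cdot,a').$$
Take points $x_1,\dots,x_m$ whose coordinates $y_i=Y(x_i)$ are strictly increasing. Set $y_0=-1$ and $d_i=\min\{y_i-y_{i-1},1/\lambda\}$. We claim that
$$\mathbb P\big(|D(x_i)|\le2h\text{ for all }i\big)\le\prod_{i=1}^m\min\{1,\kappa/d_i\}.\tag{6}$$

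Let $\mathcal I=\{i:d_i>\kappa\}$, which we may assume is nonempty. For $i\in\mathcal I$, choose a dyadic interval $I_i\subseteq[y_i-d_i,y_i]$ with $d_i/4<|I_i|\le d_i/2$. These intervals have disjoint interiors. Their lengths lie in $[2^{-N},1/2]$, so each appears in the $N$th block of $w$.

Condition on all coefficients except $\zeta_{N,I_i,a}$ for $i\in\mathcal I$, and put
$$v_i=\tfrac12p_1\sigma N^{-3}|I_i|\,\zeta_{N,I_i,a},\qquad\phi_i=\frac2{|I_i|}\,g_{N,I_i}.$$
The remaining randomness enters the augmented reward of action $a$ as $\sum_{i\in\mathcal I}v_i\phi_i(Y(x))$. Each $\phi_j$ is nonnegative, vanishes at $y_0$, and has integral at most $1/\lambda$. Furthermore,
$$\phi_j(y_i)-e^{-\lambda(y_i-y_{i-1})}\phi_j(y_{i-1})=\frac2{|I_j|}\int_{y_{i-1}}^{y_i}e^{-\lambda(y_i-y)}T_{I_j}(y)\,dy.\tag{7}$$
The right side is zero if $j\ne i$, and lies in $[1/e,1]$ if $j=i$.

Suppose two vectors $v$ and $v'$ both realize the event in (6). Let $R=\|v-v'\|$ and $\psi=\sum_j(v_j-v_j')\phi_j$, so that $\int_0^1|\psi|\le mR/\lambda$. By (5) and the choice of $\lambda$,
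$$|\psi(y_i)|\le4h+R/12\qquad(0\le i\le m).$$
Apply (7) at an index $i$ with $|v_i-v_i'|=R$. This gives
$$R/3\le\big|\psi(y_i)-e^{-\lambda(y_i-y_{i-1})}\psi(y_{i-1})\big|\le8h+R/6,$$
so $R\le48h$.

The event thus confines $v$ to a cube of side $48h$. The $v_i$ are independent and uniform on intervals of length at least $p_1\sigma N^{-3}d_i/4$. The conditional probability is therefore at most $\prod_{i\in\mathcal I}\kappa/d_i$, which proves (6).

**Step 4: A moment bound.** Fix $\mu\in\mathcal M$ and let $W=\mu\{|D|\le2h\}$. Put $\chi(y)=\min\{1,\kappa/y\}+\kappa\lambda$. The first factor in (6) is at most $\chi(y_1)$, and for $i\ge2$ the $i$th factor is at most $\chi(y_i-y_{i-1})$. Since $\kappa\ge2^{-N}$,
$$\int_0^1\chi\le\kappa(1+N)+\kappa\lambda\le2\kappa\lambda.$$

Under $\mu$, the coordinate $Y$ has density at most $B$. Integrate (6) against $\mu^{\otimes m}$, order the coordinates, and change variables to $y_1$ and the successive spacings. This yields
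$$\mathbb EW^m\le m!\,B^m\Big(\int_0^1\chi\Big)^m\le(2mB\kappa\lambda)^m.$$
By Markov's inequality, $W\le4mB\kappa\lambda$ except with probability $2^{-m}$. That is,
$$\mathbb P\big(W>C_0\sigma^{-1}N^52^{-N}\big)\le2^{-m_N},\qquad C_0=\frac{18432\,B^2(2\ell KM+1)^2}{(1-\gamma)p_1}.\tag{8}$$

**Step 5: All histories and scales.** Partition $[0,1]^{KM}$ into $2^{2\ell NKM}$ cubes of side $2^{-2\ell N}$. Apply (8) to the law of $X_0$ and to the law of $G(x,a_0,U)$ for every cube center $x$ and action $a_0$. Do so for every unordered pair of distinct actions $a,a'$. By the choice of $m_N$, the total failure probability at level $N$ is at most $|\mathcal A|^32^{-N}$.

By (4), replacing $x$ by the center of its cube changes $D(G(x,a_0,U))$ by at most $C_12^{-2N}$, where
$$C_1=\frac{2(\Lambda+4)L^{1/\ell}}{1-\gamma L^{1/\ell}}.$$
Let $N_0$ be the least integer with $2^{N_0}\ge\max\{C_1,2|\mathcal A|^3/\delta\}$. For $N\ge N_0$ this change is at most $2^{-N}$.

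An action gap of at most $2^{-N}$ forces $|D|\le2^{-N}$ for some pair of actions. Hence, with probability at least $1-\delta$,
$$\sup_{\mu\in\mathcal M}\mu\{\Delta_{r+w}\le2^{-N}\}\le|\mathcal A|^2C_0\sigma^{-1}N^52^{-N}\qquad\text{for all }N\ge N_0.$$
For a general $h\le2^{-N_0}$, round $h$ up to a power of two. For $h>2^{-N_0}$, use $1\le2^{N_0}\varphi(h)$. This proves the quantitative statement, and letting $\delta\to0$ shows that $C_{r+w}<\infty$ almost surely.

It remains to check that $\{C_r<\infty\}$ is Borel. Since $\varphi$ is continuous, $C_r$ is unchanged if $\{\Delta_r\le h\}$ is replaced by $\{\Delta_r<h\}$. The map $r\mapsto\Delta_r$ is continuous in the supremum norm, so $C_r$ is lower semicontinuous. The set is therefore Borel, and it is prevalent in both spaces. ∎

### B.3 Proofs of Theorems 2 and 3 and Corollary 1

By Lemma A1, $|\hat Q(\hat X_t^z,a)-Q_r(X_t,a)|\le h_t/2$ for all $z$ and $a$. Since $A_t^z$ is greedy,
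$$V_r(X_t)-Q_r(X_t,A_t^z)\le h_t\,\mathbf 1\{\Delta_r(X_t)\le h_t\}.\tag{9}$$
In particular, when $\Delta_r(X_t)>h_t$, every group receives the unique optimal action. This proves the inclusion in Theorem 3. The conditional law of $X_t$ given $\mathcal H_{t-1}$ belongs to $\mathcal M$, which proves the conditional bound.

If $C_r<\infty$, it follows that $\mathbb E[\exp(\mathbf 1_{\mathcal E_t})\mid\mathcal H_{t-1}]\le\exp(2C_r\varphi(h_t))$. Thus $\exp\sum_{t<T}(\mathbf 1_{\mathcal E_t}-2C_r\varphi(h_t))$ is a nonnegative supermartingale starting at one. Ville's maximal inequality completes Theorem 3.

Telescoping the Bellman equation gives the performance difference identity [20],
$$SG^z=\sum_t\gamma^t\,\mathbb E^z\big[V_r(X_t)-Q_r(X_t,A_t^z)\big].$$
Substituting (9), and using the conditional law of $X_t$ again, proves Theorem 2.

For the corollary, suppose first that $L\le1$. By (4) and Lemma 1, we may take $h_t=C(t+1)\eta$. If $L<1$, we may take $h_t=C\eta$. The claims then follow from Theorems 1–3.

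Now let $L>1$. For $a>0$ and $0<y\le1$,
$$\sum_t\gamma^t\min\{1,L^ty\}^a\le C\,y^{\min(a,\beta)}\log(e/y).\tag{10}$$
Indeed, the $O(\log(e/y))$ terms with $L^ty\le1$ form a geometric progression with end terms $y^a$ and $O(y^\beta)$. The remaining terms sum to $O(y^\beta)$.

By (4), (10) and Lemma 1, we may take
$$h_t=C\log(e/\eta)\min\{1,L^t\eta\}^{\min(1,\beta)}\ge\eta.$$
A second use of (10) gives $\sum_t\gamma^th_t^j=\tilde O(\eta^{\min(j,\beta)})$ for $j=1,2$. Since $\varphi(h_t)\le h_t\log^5(e+1/\eta)$, Theorems 1 and 2 give the stated rates. ∎

### B.4 Proof of Theorem 4

**Separating directions.** Put $\nu=(1-\gamma)/4$. By compactness and strict monotonicity, $q^{(1)}(u+\nu,1,s,a)-q^{(1)}(u,1,s,a)$ has a positive minimum $c_0$. Every interval shorter than $c_0$ therefore contains $Y(G(x,a,U))$ with probability at most $\nu$.

Choose finitely many continuous functions $f:[0,1]\to[0,1]$, each supported in such an interval, so that every $y\in[0,1]$ has $f(y)=1$ for one of them. Suppose $f(Y(x))=1$, and consider the augmented reward $\mathbf 1\{a=a_0\}f(Y(\cdot))$. Under any continuation policy, its action value at $x$ is at least $1$ for $a_0$ and at most $1/4$ for every other action.

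Replace each $f$ by a polynomial within $(1-\gamma)/8$ of it, and let $d_0$ be the largest degree used. This changes each action value by at most $1/8$. After dividing by $p_1$, we obtain finitely many rewards $\psi_j\in\mathcal V$ with the following property. For every $x$ and $a_0$, some $j$ satisfies
$$Q^\pi_{\psi_j}(x,a_0)-Q^\pi_{\psi_j}(x,a)\ge\tfrac12\qquad\text{for all policies }\pi\text{ and all }a\ne a_0.\tag{11}$$
Here $Q^\pi$ and $V^\pi$ denote the value functions of $\pi$, which are linear in the reward.

**The first near-tie.** Let $\pi$ be a stationary deterministic optimal policy for $r$. Let $\tau_h$ be the first time its trajectory has $\Delta_r(X_t)\le h$. Define
$$W_j=V_{r+4h\psi_j}-V^\pi_{r+4h\psi_j}\ge0.$$
The Bellman equations show that $\gamma^tW_j(X_t)$ is a supermartingale under $\pi$.

If $\Delta_r(x)\le h$, some $a_0\ne\pi(x)$ has $Q_r(x,a_0)\ge V_r(x)-h$. For the index $j$ in (11),
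$$W_j(x)\ge Q^\pi_{r+4h\psi_j}(x,a_0)-V^\pi_{r+4h\psi_j}(x)\ge-h+2h=h.$$
Optional stopping now gives
$$h\,\mathbb E\gamma^{\tau_h}\le\sum_j\mathbb EW_j(X_0)\le\sum_j\big[J(r+4h\psi_j)+J(r-4h\psi_j)-2J(r)\big].$$
The second inequality uses $J(r-4h\psi_j)\ge J(r)-4h\,\mathbb EV^\pi_{\psi_j}(X_0)$.

The function $J$ is a supremum of linear functions, so it is convex. By Alexandrov's theorem, a finite convex function on a finite-dimensional space has a second-order Taylor expansion almost everywhere. For almost every $r\in r_0+\mathcal V$, the right side is therefore $O(h^2)$ as $h\to0$. Hence there is $C_r'<\infty$ with $\mathbb E\gamma^{\tau_h}\le C_r'h$ for all $h>0$.

**The learned policy.** Drive $\pi$ and the learned policy with the same ranks, and let $t\le N$. On $\{\tau_{h_N}>t\}$, induction using (9) shows that the two trajectories agree through time $t$. Thus
$$\mathbb P^z(\Delta_r(X_t)\le h_t)\le\mathbb P(\tau_{h_N}\le t).$$
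For any random time $\tau$,
$$\sum_t\gamma^t\mathbb P(\tau\le t)=\frac{\mathbb E\gamma^\tau}{1-\gamma},\qquad\mathbb P(\tau\le N)\le\gamma^{-N}\mathbb E\gamma^\tau.$$
Theorems 2 and 3 now give the first two bounds.

If $\gamma L<1$, then (4) and Lemma 1 allow $h_t=C\eta\sum_{k\le t}L^k$. Since $h_{N+j}\le h_N\sum_{k\le j}L^k$, we have $\sum_{t>N}\gamma^th_t=O(\gamma^Nh_N)$. The last bound follows. ∎

### B.5 Proof of Theorem 5

Let $\delta=n^{-1/2}$ and $\tilde\vartheta=\vartheta+\delta$, with $n$ large. A tilde marks quantities under $\tilde\vartheta$, driven by the same ranks. Only the initial state of group 2 carries information about the parameter. The Kullback–Leibler divergence between the two data distributions is therefore at most
$$\frac n2\int_0^1\frac{\delta^2(2s-1)^2}{1/2}\,ds=\frac13.$$
By Pinsker's inequality, their total variation distance is below $1/2$. We show that no output of the learner is accurate at both parameters.

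The distribution function of $S_0^2$ is $s-\vartheta s(1-s)$, with density in $[1/2,3/2]$. Consequently,
$$|S_0^2-\tilde S_0^2|\le\delta,\qquad\text{and}\qquad|S_0^2-\tilde S_0^2|\ge\delta/8\ \text{ when }S_0^2\in[\tfrac14,\tfrac34].\tag{12}$$

**Suboptimality.** Actions do not affect states. Given the earlier ranks, the advantage of action 1 at time $t$ is
$$g(u)=\tfrac12\big(b_1(u)+b_2(S_t^2)\big),\qquad u=U_t.$$
Both $g$ and $\tilde g$ are increasing, with slopes between positive absolute constants, and each has a root in $(0,1)$. The distance between the roots is at least a constant times $|S_t^2-\tilde S_t^2|$, evaluated at the root of $g$.

Given the ranks, a fixed group-1 policy has the same action probabilities under both parameters. Between the roots the optimal actions differ, so its two losses sum to at least $\min\{|g|,|\tilde g|\}$. The integral of this minimum is at least a constant times the squared distance between the roots.

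At the time-0 root, $|u+S_0^2-1|\le1/5$ and $|u-S_0^2|\le1/8$, so $S_0^2\in[\frac14,\frac34]$. By (12), the two values of $SG^1$ sum to at least $c_1\delta^2$ for a constant $c_1>0$.

Now suppose $L>1$. For $t\ge1$, the difference $S_t^2-\tilde S_t^2$ does not depend on $U_t$. The two gaps therefore also sum to at least a constant times $\gamma^t\,\mathbb E|S_t^2-\tilde S_t^2|^2$.

We always have $|S_k^2-\tilde S_k^2|\le L^k\delta$. The next step multiplies this distance by exactly $L$, unless a kink of the map in (3) lies between the two states. There are at most $4L+1$ kinks, and $S_k^2$ has density at most $3/2$. This exception therefore has probability at most $3(4L+1)L^k\delta$.

Take the largest $t$ with $3(4L+1)\delta\sum_{k<t}L^k\le1/4$. Then $L^t\delta\asymp1$ and $\gamma^t\asymp\delta^\beta$. Since $\mathbb P(S_0^2\in[\frac14,\frac34])=1/2$, we get $|S_t^2-\tilde S_t^2|\ge L^t\delta/8$ with probability at least $1/4$. Combining this with the time-0 bound, for every $L$ the two gaps sum to at least $c_2\delta^{\min(2,\beta)}$, where $c_2=c_2(\gamma,L)>0$.

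**Unfairness.** We have
$$\mathcal U\ge\Big|\int_0^1\pi^1(s)\,ds-\int_0^1\pi^2(s)\big(1+\vartheta(2s-1)\big)\,ds\Big|.$$
Adding the same inequality at $\tilde\vartheta$ gives
$$\mathcal U+\tilde{\mathcal U}\ge\delta\,\Big|\int_0^1\pi^2(s)(2s-1)\,ds\Big|.$$

The optimal time-0 rule at $\vartheta$ is $\mathbf 1\{S_0^2>s^*\}$ with $s^*\in[\frac14,\frac34]$. For this rule the last integral equals $s^*(1-s^*)\ge3/16$. The lower bounds on the slope of $b_2$ and on the density give
$$SG^2\ge\frac15\int_0^1|s-s^*|\,\big|\pi^2(s)-\mathbf 1\{s>s^*\}\big|\,ds.$$
If $SG^2$ is below a small absolute constant, then $\pi^2$ is within $1/16$ of the optimal rule in $L^1$. In that case $\mathcal U+\tilde{\mathcal U}\ge\delta/8$.

**Almost every parameter.** For either assertion of the theorem, let $P_n(\vartheta)$ be the probability of the complement of the stated event. For small $c$, the preceding bounds show that these complements at $\vartheta$ and $\tilde\vartheta$ are disjoint. The total variation bound then gives
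$$P_n(\vartheta)+P_n(\vartheta+\delta)\le\tfrac32.$$
Integrating over a compact interval $I\subset(-\frac12,\frac12)$ yields $\int_IP_n\le\frac34|I|+\delta$. By Fatou's lemma, $\int_I\liminf_nP_n\le\frac34|I|$. Since $I$ is arbitrary, Lebesgue's differentiation theorem gives $\liminf_nP_n(\vartheta)\le3/4$ for almost every $\vartheta$. ∎
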